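# Oracle risk in polynomial time for high rank tensor estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable tensors of order $m\ge3$ and dimension $d$ have a worst-case statistical-computational gap. The squared error can be made $\tilde O(d)$, but under the hypergraphic planted clique conjecture efficient methods stop at $d^{m/2}$. We prove that this gap occurs for no fixed analytic model. One polynomial-time estimator has risk $O(d)$ for every analytic latent function and every distribution of latent vectors, with no identifiability, monotonicity or eigengap condition. When the latent vectors have densities and the noise is Gaussian, its risk is asymptotically equal to that of an oracle with full knowledge of the model and unlimited computing time. We also locate the boundary of this phenomenon. Under the same conjecture, a Denjoy–Carleman smoothness class is free of the gap if and only if it is quasi-analytic, and all efficient orthogonally equivariant methods remain at $d^{m/2}$ on a single analytic model.

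## 1 Introduction

Hypergraphs, multi-tissue expression arrays and other multiway data are often modelled by attaching a latent vector to each index. Each entry is then a noisy value of an unknown function $f$ of $m$ latent vectors. A nonlinear $f$ typically produces a signal of full rank.

Lee and Wang (2023) studied this model for analytic $f$. They showed that least squares has squared Frobenius error $\tilde O(d)$, and that a double-projection spectral estimator (DSE) has error $\tilde O(d^{m/2})$. Under the hypergraphic planted clique (HPC) conjecture, the second exponent is the best possible in polynomial time over their class.

Their hard instances, however, are rank-one tensors whose amplitude and relative support shrink with $d$. This leaves open whether high rank is itself an obstacle. Suppose that $f$ and the population are fixed, and that more indices are sampled. If $f$ has infinite rank, new components keep passing through the window between the statistical threshold $d^{1/2}$ and the tensor PCA threshold $d^{m/4}$. Each such component is conjecturally impossible to find efficiently on its own, so one would expect the gap to persist. We show that it does persist for infinitely differentiable functions, and that it never does for analytic ones.

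### 1.1 Our contributions

Table 1 compares the guarantees available for a fixed analytic model.

| | Least squares (Lee and Wang) | DSE (Lee and Wang) | **CSE** (Theorem 2) | **LCA** (Theorem 3) |
|---|---|---|---|---|
| Squared error, unit noise | $\tilde O(d)$ | $\tilde O(d^{m/2})$ | $\tilde O(d)$ | $O(d)$ |
| Polynomial time | not known | yes | $\tilde O(d^{m+1})$ | yes |
| Latent distribution | any | any | density bounded below | any |
| Oracle constant proved | no | no | no | yes, for densities |
| Uniform over models | yes | yes | no | no |

*Table 1. CSE is cluster-projection spectral estimation and LCA is local chart aggregation. Under the HPC conjecture, no efficient method attains $\tilde O(d)$ uniformly.*

First, we prove that an analytic tensor is determined by finitely many components. If the latent dimension is $s$, then $2s+1$ linear measurements of a slice control the whole slice with a Lipschitz bound. The weak components are therefore Lipschitz functions of the strong ones.

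Second, we turn this fact into a fast estimator. It replaces the first projection of DSE by averaging within clusters, and it matches the least-squares rate up to logarithms.

Third, our main theorem gives a polynomial-time estimator with risk $O(\sigma^2d)$ for every analytic model. It allows heteroskedastic and Bernoulli noise, at any level $\sigma=o(d^{m/4})$ bounded away from zero. For latent densities the risk is at most $(\kappa+o(1))\sigma^2d$, where $\kappa$ is the total effective latent dimension. Under Gaussian noise, even an estimator that knows the model cannot improve this constant.

Finally, the main theorem holds in every quasi-analytic class, while every other Denjoy–Carleman class contains a fixed model with the full gap. The second assertion assumes the HPC conjecture.

### 1.2 Related work

**Low rank and high rank tensor estimation.** Zhang and Xia (2018) obtain the optimal rate for low-rank tensors whose nonzero singular values all exceed order $d^{m/4}$. Kumar et al. (2025) allow a high rank remainder for $m=3$, but require a singular value gap of order $d^{3/4}$ and pay for the remainder as bias. Lee and Wang (2021) exploit smoothness efficiently under a monotonicity assumption. The lower bounds of Lee and Wang (2023), and those of Luo and Gao (2024) for graphons, use models that change with the dimension.

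**Dependent components.** Bardone and Goldt (2024) and Mendes et al. (2026) show, in models with two spikes, that dependence between latent factors can let an easy spike reveal a hard one. Our first theorem shows that analyticity forces such dependence on all but finitely many components.

**Analytic geometry.** Resolving the singularities of a squared $L^2$ distance is a central device of Watanabe (2009), and we borrow it. Sontag (2002) proved that $2s+1$ generic experiments distinguish all distinguishable parameters of an analytic system. Birbrair, Fernandes and Jelonek (2021) give bi-Lipschitz projections of semialgebraic sets to dimension $2s+1$. We need such a Lipschitz statement for a singular set in a function space.

**Algorithmic tools.** We use diagonal deletion (Cai et al., 2021) and aggregation of specialists (Freund et al., 1997). Chatterjee and Goswami (2022) applied specialists to piecewise polynomial signals on a known lattice. In our problem both the positions and the geometry are hidden.

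### 1.3 Notation and organization

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius (Hilbert–Schmidt) norms. The mode-$k$ product is $\times_k$, the mode-$k$ unfolding is $\mathrm{Unfold}_k$, and $\mathrm{SVD}_r$ returns $r$ leading left singular vectors. The symbol $\tilde O$ hides powers of $\log d$. An event has *overwhelming probability* if it fails with probability $O(d^{-A})$ for every $A$. Constants $c,C$ may depend on the model. Running time counts exact real operations and standard random draws, as in Luo and Zhang (2022).

Section 2 gives the model and the structural theorem. Sections 3 and 4 present the estimators, and Section 5 the hardness results. Proofs are in Section 6, followed by a discussion in Section 7. Four technical lemmas are in the Appendix.

## 2 A latent variable model with a fixed population

### 2.1 Model formulation

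Let $m\ge2$ and $X=[-1,1]^s$. We observe $\mathcal Y=\Theta+\mathcal E\in\mathbb R^{d\times\cdots\times d}$, where
$$\Theta(i_1,\dots,i_m)=f\big(a^{(1)}_{i_1},\dots,a^{(m)}_{i_m}\big).$$

- **Latent vectors.** The $a_i^{(k)}$ are independent, and $a_i^{(k)}\sim\mu_k$ for an arbitrary Borel probability measure $\mu_k$ on $X$.
- **Latent function.** The function $f$ belongs, on a neighbourhood of $X^m$, to the class $\mathcal C$ defined below.
- **Noise.** Given the latent vectors, the entries $\xi$ of $\mathcal E$ are independent and satisfy $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$. The law of an entry may depend on its position and on its own $m$ latent vectors. The known level $\sigma=\sigma_d$ satisfies $\inf_d\sigma_d>0$ and $\sigma=o(d^{m/4})$.

The *model* $(f,\mu_1,\dots,\mu_m)$ is unknown and does not change with $d$. We put $\eta=\sigma d^{-(m-1)/2}$, so that $\eta\to0$.

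Let $1=M_0\le M_1\le\cdots$ be log-convex with $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The *Denjoy–Carleman class* $\mathcal C$ consists of the smooth functions that satisfy, on each compact set and for some $C$,
$$|\partial^\alpha f|\le C^{|\alpha|+1}\,\alpha!\,M_{|\alpha|}\qquad\text{for all }\alpha.$$
It is closed under products, composition and differentiation (Bierstone and Milman, 2004). It is also closed under integrating some variables against a compactly supported finite measure.

The class is *quasi-analytic* if its members on connected open sets are determined by their Taylor series at a point. By the Denjoy–Carleman theorem, this holds exactly when
$$\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty. \tag{1}$$

**Example 1 (Analytic models).** The choice $M_j\equiv1$ gives the analytic functions. These include CP and Tucker models, and generalized linear and single index models with analytic links. The latent laws may be discrete, as in block models, or supported on spheres or fractals.

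**Example 2 (The borderline).** The class with $M_j=\prod_{i=1}^j\log^\theta(i+e)$, $\theta\ge0$, is quasi-analytic exactly when $\theta\le1$. The Gevrey classes $M_j=(j!)^\theta$, $\theta>0$, are not quasi-analytic.

### 2.2 The first main result: finitely many components determine the tensor

Let $\mathcal C$ be quasi-analytic. Call a law on a finite disjoint union of cubes *determining* if every function of class $\mathcal C$ that vanishes almost surely vanishes identically.

A law with a density is determining. Indeed, the zeros of a nonzero quasi-analytic function have finite order, so they lie in countably many smooth hypersurfaces. Products of determining laws are determining, as one sees by treating one variable at a time. The next lemma reduces every model to this case.

**Lemma 1 (Reparametrization).** Let $\mu$ be a law on $X$, and let $O$ be a neighbourhood of $X$. There are a finite disjoint union $X'$ of cubes of dimension at most $s$, a determining law $\mu'$ on $X'$, and a map $X'\to O$ of class $\mathcal C$ that sends $\mu'$ to $\mu$.

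After composing $f$ with these maps, we may suppose that $\mu_k$ is determining on such a union $X_k$. The distribution of $(\Theta,\mathcal Y)$ is unchanged. If $\mu_k$ has a density, we keep $X_k=X$.

Write $X_{-k}=\prod_{l\ne k}X_l$ and $\mu_{-k}=\bigotimes_{l\ne k}\mu_l$. Write $f(x,y)$ when $x\in X_k$ is the mode-$k$ argument and $y\in X_{-k}$. The *slice* at $x$ is $\Phi_k(x)=f(x,\cdot)$. Let $\mathcal V_k$ be the closed linear span of the slices in the supremum norm. We also use the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$ of $L^2(\mu_{-k})$. A *secant* is a nonzero difference of two slices.

**Theorem 1 (Finite determination).** Let $\mathcal C$ be quasi-analytic and the latent laws determining. For each $k$, there are finite constants $L$ and $\nu$ with the following properties.

(i) The set $\Sigma_k$ of secants, normalized to have supremum norm one, has compact closure in $\mathcal V_k$.

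(ii) There are $\psi_1,\dots,\psi_{2s+1}\in\mathcal V_k$ such that the map $\Psi g=(\langle\psi_j,g\rangle)_j$ satisfies
$$\|\Phi_k(x)-\Phi_k(x')\|_\infty\le L\,|\Psi\Phi_k(x)-\Psi\Phi_k(x')|\qquad\text{for all }x,x'\in X_k.$$

(iii) Every finite linear combination $g$ of the *fibers* $f(\cdot,y)$, $y\in X_{-k}$, satisfies
$$|g(x)-g(x')|\le L\,\|g\|_{C^\nu(X_k)}\,\|\Phi_k(x)-\Phi_k(x')\|_\infty .$$

**Remark 1 (No identifiability).** The map $\Phi_k$ may have cusps or tangential self-intersections, and it may collapse sets of positive dimension. For example, $f(x,y)=x_1e^{x_2y_1}$ sends the segment $x_1=0$ to one slice. Our estimators never need to recover the latent vectors.

## 3 Near-optimal rate via cluster-projection spectral estimation

### 3.1 Spectral embedding of the indices

Both estimators begin by assigning a short vector to each index. Let $R=\lceil\log\log d\rceil$, and split $[d]$ into $R$ folds of nearly equal size. We estimate each *target block* $I=I_1\times\cdots\times I_m$ separately, where each $I_k$ is a fold. Its *pilot block* is $I_1^c\times\cdots\times I_m^c$. Put $N_k=\prod_{l\ne k}|I_l^c|$ and $q=R^{m-1}$.

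> **Algorithm 1 (Embedding).**
> 1. For each $l$, form the row Gram matrix of the mode-$l$ unfolding of the pilot block, and set its diagonal to zero. Let $\hat V_l$ contain the $R$ eigenvectors with largest absolute eigenvalues.
> 2. For $i\in I_k$, let $Y_i^{(k)}$ be the $i$th mode-$k$ slice of $\mathcal Y$, restricted to $\prod_{l\ne k}I_l^c$ and vectorized. Return $z_i^{(k)}=N_k^{-1/2}\big(\bigotimes_{l\ne k}\hat V_l\big)^TY_i^{(k)}\in\mathbb R^q$.

The target block, the pilot block and the $m$ sets of entries used in step 2 are disjoint.

For $g\in\mathcal V_k$, let $W_kg$ be the result of step 2 applied to the values of $g$ at the pilot latent vectors. Then $|W_kg|\le\|g\|_\infty$, and
$$z_i^{(k)}=W_k\Phi_k\big(a_i^{(k)}\big)+e_i^{(k)}. \tag{2}$$
Given all latent vectors and the pilot block, the $e_i^{(k)}$ are independent, centered and sub-Gaussian with parameter $\sigma N_k^{-1/2}=(1+o(1))\eta$.

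**Lemma 2 (Asymptotic isometry).** In the setting of Theorem 1, there is an event $F_d$ of probability at least $1-d^{-m}$, determined by the pilot block and its latent vectors, on which
$$(W_kg)^TW_kg'=\langle g,g'\rangle+o(1)$$
uniformly for $g,g'$ in each fixed compact subset of $\mathcal V_k$. The $o(1)$ bound is deterministic and is the same for all target blocks.

### 3.2 Upper bound via cluster projection

By Theorem 1(ii), indices with close embeddings have close slices. Part (iii) then shows that averaging over such indices preserves a constant fraction of every non-negligible component, however weak. The averaging removes almost all of the noise.

> **Algorithm 2 (CSE).** Let $h=d^{-1/(4ms)}$ and $r=\lceil R\log^sd\rceil$. For each target block $I$:
> 1. In each mode, choose a maximal $h$-separated subset of the $z_i^{(k)}$, and assign each index to a nearest member. Let $\Pi_k$ be the projection that averages within these clusters.
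> 2. Compute $\hat U_k=\mathrm{SVD}_r\big(\mathrm{Unfold}_k(\mathcal Y_I\times_{l\ne k}\Pi_l)\big)$.
> 3. Return $\hat\Theta_I=\mathcal Y_I\times_1\hat U_1\hat U_1^T\cdots\times_m\hat U_m\hat U_m^T$.

**Theorem 2 (Upper bound via CSE).** Let $m\ge3$, let $f$ be analytic, and let each $\mu_k$ have a density bounded below by a positive constant on $X$. Algorithm 2 uses $\tilde O(d^{m+1})$ operations. With probability tending to one,
$$\|\hat\Theta^{\rm CSE}-\Theta\|_F^2\le\sigma^2d\,(\log d)^{s+o(1)}.$$

## 4 Oracle risk via local chart aggregation

We now remove the logarithms and the assumption on the latent laws. The embedded indices lie near an unknown set, which may be singular. We list polynomially many candidate pieces of this set and aggregate their predictions.

Set $p=3s+1$, $\delta=1/(8msp)$ and $D=m/\delta$. A subset of $\mathbb R^p$ has *complexity* $b$ if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. We take $b=b(s,D)$ from Lemma 4. A polynomial is *admissible* if it has degree at most $D$ and coefficients in $\mathbb G=d^{-m}\mathbb Z\cap[-d,d]$.

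A *chart* is a triple $(A,S,U)$, where

- $A$ is a $p\times q$ matrix with entries in $q^{-1}\mathbb Z\cap[-q,q]$;
- $S\subset\mathbb R^p$ has complexity $b$;
- $U:[0,1]^s\to\mathbb R^p$ has admissible coordinates.

In mode $k$, the chart *applies* to those $i\in I_k$ with $Az_i^{(k)}\in S$. It assigns to such an index the first point $t_i\in(\mathbb G\cap[0,1])^s$ that minimizes $|Az_i^{(k)}-U(t)|$. We identify charts that have the same $A$, the same $U$ and the same index set.

A *specialist* consists of one chart for each mode and an admissible polynomial $P$ in $ms$ variables. Its domain is the product of the $m$ index sets. On this domain it predicts $P(t_{i_1},\dots,t_{i_m})$, clipped to $[-\log d,\log d]$.

> **Algorithm 3 (LCA).** Let $\lambda=(4\sigma^2+32\log^2d)^{-1}$. For each target block, give every specialist weight one and visit the entries in a fixed order. At each entry:
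> 1. Output the weighted mean $\hat\theta$ of the predictions of the specialists whose domains contain the entry.
> 2. Read the observation $Y$. Multiply the weight of each of these specialists by $\exp\{\lambda(Y-\hat\theta)^2-\lambda(Y-\theta')^2\}$, where $\theta'$ is its prediction.

There are $d^{o(1)}$ matrices $A$ and polynomially many admissible polynomials. The index sets cut out by one inequality correspond to faces of an arrangement of at most $d$ hyperplanes, in a coefficient space of fixed dimension. These sets, and their Boolean combinations of bounded length, can be listed in polynomial time. Hence Algorithm 3 takes time $d^{C(m,s)}$. Its only inputs are $\mathcal Y$, $s$ and $\sigma$.

When the latent laws have densities, define
$$T_k(x)=\mathrm{span}\{\partial_{x_j}\Phi_k(x):j\le s\},\qquad \kappa_k=\max_{x\in X}\dim T_k(x),\qquad \kappa=\sum_{k=1}^m\kappa_k\le ms.$$

**Theorem 3 (Upper bound via LCA).** Let $\mathcal C$ be quasi-analytic. For every $f\in\mathcal C$ and all laws $\mu_1,\dots,\mu_m$,
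$$\mathbb E\|\hat\Theta^{\rm LCA}-\Theta\|_F^2=O(\sigma^2d).$$
If the laws have densities, then
$$\mathbb E\|\hat\Theta^{\rm LCA}-\Theta\|_F^2\le(\kappa+o(1))\,\sigma^2d.$$

**Theorem 4 (Statistical lower bound).** In the setting of Theorem 3, let the laws have densities and let the noise be $N(0,\sigma^2)$. Every estimator, even one that depends on $f,\mu_1,\dots,\mu_m$, satisfies
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge(\kappa-o(1))\,\sigma^2d.$$

Thus neither ignorance of the model nor the restriction to polynomial time costs anything to first order.

**Remark 2 (Hypergraphons).** The bound $O(\sigma^2d)$ extends to symmetric tensors with one latent sequence, observed with independent noise at $i_1<\cdots<i_m$. Choose $m$ disjoint random index sets of size $\lfloor d/m\rfloor$. Their product follows our model, and it covers any given observed entry with probability at least some $c>0$. Repeat independently $\lceil\log^2d\rceil$ times. Use the first available LCA estimate of each entry, or zero if there is none. Round $t$ contributes $(1-c)^{t-1}O(\sigma^2d)$ to the risk, and uncovered entries contribute $o(1)$.

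## 5 Computational lower bounds for a fixed model

### 5.1 Hypergraphic planted clique detection

**Conjecture 1 (HPC; Luo and Zhang, 2022).** Fix $\epsilon>0$. Consider testing an Erdős–Rényi $m$-uniform hypergraph on $N$ vertices, with edge probability $1/2$, against the same hypergraph with a planted clique of size at most $N^{1/2-\epsilon}$. For every polynomial-time test, the sum of the two error probabilities has limit inferior at least $1/2$.

We use the following consequence, which also underlies the lower bound of Lee and Wang (2023, Proposition 2).

**Proposition 1 (Luo and Zhang, 2022).** Assume Conjecture 1 and fix $\beta>0$. Let $\mathcal T$ be an order-$m$ tensor of dimension $N$ with standard Gaussian noise. Consider testing zero mean against the means $\vartheta\,\mathbf 1_{J_1}\otimes\cdots\otimes\mathbf 1_{J_m}$, where $|J_k|=\lfloor\sqrt N\rfloor$ and $\vartheta\ge N^{-\beta}$. For every polynomial-time test, the type I error plus the worst type II error has limit inferior at least $1/2$.

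### 5.2 The boundary of the gap

Say that an estimator *fails* on a model if
$$\limsup_{d\to\infty}\mathbb P\big(\|\hat\Theta-\Theta\|_F^2\ge d^{m/2-\epsilon}\big)\ge\tfrac12\qquad\text{for every }\epsilon>0.$$
Call an estimator *equivariant* if it commutes, in distribution, with orthogonal transformations of each mode. Higher-order SVD, higher-order orthogonal iteration and DSE are equivariant for any prescribed ranks.

**Theorem 5 (Computational lower bound).** Assume Conjecture 1. Let $m\ge3$, let $s=1$, and let the noise be standard Gaussian.

(a) If $\mathcal C$ is not quasi-analytic, there is a model with $f\in\mathcal C$ and latent densities on which every polynomial-time estimator fails.

(b) There is a model with $f$ entire and uniform latent laws on which every equivariant polynomial-time estimator fails.

Adding unused coordinates extends the theorem to every $s$. Theorems 3 and 5(a) give the following characterization.

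**Corollary 1 (Dichotomy).** Assume Conjecture 1, and let $m\ge3$ with standard Gaussian noise. A polynomial-time estimator with risk $O(d)$ on every model of class $\mathcal C$ exists if and only if (1) holds. If (1) fails, then for one fixed model no polynomial-time estimator has risk $O(d^{m/2-\epsilon})$ for any $\epsilon>0$.

**Remark 3 (Necessity of a new method).** Part (b) shows that a sharper analysis of DSE could not yield Theorem 2. CSE escapes this lower bound because clustering indices is not equivariant.

## 6 Proofs

### 6.1 Proofs of Lemma 1 and Theorem 1

We use resolution of singularities in the following form.

**Proposition 2 (Bierstone and Milman, 2004, Theorem 5.9).** Let $\mathcal C$ be quasi-analytic, $O\subset\mathbb R^n$ open and connected, and $K\subset O$ compact. Let $\rho_1,\dots,\rho_j$ be nonzero functions of class $\mathcal C$ on $O$. There are finitely many maps $\tau:[-1,1]^n\to O$ of class $\mathcal C$ whose images cover $K$, such that each $\rho_i\circ\tau$ is a monomial times a nowhere vanishing smooth function.

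To obtain this form, apply the cited theorem to $\prod_i\rho_i$ and cover the compact preimage of $K$ by small coordinate cubes. Each factor is formally a monomial times a unit, by unique factorization of power series. Quasi-analyticity turns this into an identity of functions.

*Proof of Lemma 1.* We induct on $s$; the case $s=0$ is trivial. If $\mu$ is not determining, it is carried by the zero set of a nonzero $\rho\in\mathcal C$. By Proposition 2, this set is covered by the images of finitely many coordinate sections $\{w_j=0\}$, which are cubes of dimension $s-1$. Lift $\mu$ to their disjoint union by a Borel section. Discard the cubes of mass zero. Apply the induction hypothesis to the normalized law on each remaining cube, using a neighbourhood small enough that the composed map takes values in $O$. ∎

*Proof of Theorem 1.* Let $Q$ be a product of two component cubes of $X_k$, and let $n\le2s$ be its dimension. For $t=(x,x')$ near $Q$, put
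$$\rho(t)=\int\big(f(x,y)-f(x',y)\big)^2\,d\mu_{-k}(y).$$
This function is of class $\mathcal C$. If it vanishes on $Q$, then $Q$ contributes no secants, because $\mu_{-k}$ is determining. Otherwise apply Proposition 2 to $\rho$ and the functions $1-t_j^2$. For one of the resulting maps $\tau$, put $G(w,y)=f(x,y)-f(x',y)$ with $(x,x')=\tau(w)$. Since $\rho\ge0$, its monomial has even exponents:
$$\|G(w,\cdot)\|_2^2=w^{2\beta}\tilde\rho(w),\qquad\tilde\rho>0.$$

It follows that $\partial_{w_j}^iG(w,\cdot)=0$ in $L^2(\mu_{-k})$ whenever $w_j=0$ and $i<\beta_j$. These derivatives are of class $\mathcal C$ in $y$, so they vanish for every $y$. Taylor's formula in each variable gives
$$G(w,y)=w^\beta\tilde G(w,y),\qquad\tilde G(w,y)=\int(\partial_w^\beta G)(\theta_1w_1,\dots,\theta_nw_n,y)\,d\pi_\beta(\theta), \tag{3}$$
for a finite measure $\pi_\beta$ on $[0,1]^n$. By continuity, $\|\tilde G(w,\cdot)\|_2^2=\tilde\rho(w)\ge c$ for all $w$. The map $w\mapsto\tilde G(w,\cdot)$ is Lipschitz in the supremum norm.

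Let $\mathcal K$ be the closure of the set of all $\tilde G(w,\cdot)$ with $\tau(w)\in Q$ and $w^\beta\ne0$, over the finitely many $Q$ and $\tau$. This is a compact subset of $\mathcal V_k$ on which $\|\cdot\|_2$ is bounded below. It has $\varepsilon$-nets of size $O(\varepsilon^{-2s})$. Every secant is a scalar multiple of an element of $\mathcal K$, which proves (i).

For (ii), compactness gives finitely many orthonormal $\phi_i\in\mathcal V_k$ with $\sum_i\langle\phi_i,g\rangle^2\ge c$ on $\mathcal K$. Let $\psi_1,\dots,\psi_{2s+1}$ be independent standard Gaussian combinations of the $\phi_i$. Then $\mathbb P(|\Psi g|\le t)\le Ct^{2s+1}$ for $g\in\mathcal K$. If $\|\Psi\|\le B$ and $\Psi$ vanishes somewhere on $\mathcal K$, then $|\Psi g|\le B\varepsilon$ at some point of the net. This has probability $O_B(\varepsilon)$. Let $\varepsilon\to0$ and then $B\to\infty$. Almost surely $\Psi$ has no zero on $\mathcal K$, and compactness gives (ii).

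For (iii), it suffices by continuity to consider $(x,x')=\tau(w)$ in the interior of $Q$. Each $1-\tau_j^2$ has constant sign on each open orthant. Thus $w$ lies in a closed orthant of $[-1,1]^n$ that $\tau$ maps into $Q$. Formula (3) uses only points of this orthant. Taking a linear combination over $y$ gives
$$|g(x)-g(x')|\le C|w^\beta|\,\|g\|_{C^{|\beta|}(X_k)}.$$
Finally, $|w^\beta|\le C\|G(w,\cdot)\|_\infty$. ∎

### 6.2 Proof of Lemma 2

All statements in this proof hold with overwhelming probability. Let $n_*\sim d^m$ be the number of pilot entries. Write $\Theta_l,E_l$ for the mode-$l$ unfoldings of the pilot signal and noise, and put $\hat P_l=\hat V_l\hat V_l^T$.

Condition on the latent vectors. For a unit vector $v$, the quantity $|E_l^Tv|^2$ is a sum of independent squares of $\sigma$-sub-Gaussian variables. Bernstein's inequality, the sub-Gaussian tail bound and $1/4$-nets give
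$$\|E_lE_l^T-\mathbb EE_lE_l^T\|\le C\sigma^2d^{m/2},\qquad\|\Theta_lE_l^T\|\le C\sigma d^{(m+1)/2}.$$
The matrix $\mathbb EE_lE_l^T$ is diagonal, and the diagonal entries of $\Theta_l\Theta_l^T$ are $O(d^{m-1})$. Deleting a diagonal at most doubles the operator norm. Hence the matrix in Algorithm 1 is within $o(n_*)$ of $\Theta_l\Theta_l^T$.

The latter is positive semidefinite with trace $O(n_*)$, so its $(R+1)$st eigenvalue is $o(n_*)$. Weyl's inequality gives $\|(I-\hat P_l)\Theta_l\|^2=o(n_*)$. Since $f$ is Lipschitz, $\Theta_l$ is within $\varepsilon\sqrt{n_*}$ in Frobenius norm of a matrix of rank $C_\varepsilon$. Therefore
$$\|(I-\hat P_l)\Theta_l\|_F^2\le C_\varepsilon\,o(n_*)+\varepsilon^2n_*$$
for every $\varepsilon$, and the left side is $o(n_*)$.

For $g\in\mathcal V_k$, let $\mathbf g$ be its vector of pilot values, and put
$$\mathrm{res}(g)=N_k^{-1/2}\Big|\Big(I-\bigotimes_{l\ne k}\hat P_l\Big)\mathbf g\Big|.$$
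This is a seminorm bounded by $\|g\|_\infty$. The preceding bound shows that the average of $\mathrm{res}(\Phi_k(a_i^{(k)}))^2$ over $i\in I_k^c$ is $o(1)$. Every fixed ball around $x\in\operatorname{supp}\mu_k$ contains a positive fraction of these latent vectors. As $\Phi_k$ is Lipschitz, $\mathrm{res}(\Phi_k(x))=o(1)$.

The slices at support points span a dense subspace of $\mathcal V_k$. Indeed, if a signed measure annihilates them, its integral against $\Phi_k(x)$ is a function of class $\mathcal C$ that vanishes $\mu_k$-almost surely, and hence everywhere. Density follows from the Hahn–Banach theorem. Thus $\mathrm{res}(g)=o(1)$ for each $g\in\mathcal V_k$.

The bounded differences inequality gives $N_k^{-1}|\mathbf g|^2=\|g\|_2^2+o(1)$. Hence $|W_kg|^2=\|g\|_2^2+o(1)$. A diagonal argument over a countable dense subset of $\mathcal V_k$ defines $F_d$. Polarization and $|W_kg|\le\|g\|_\infty$ complete the proof. ∎

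### 6.3 Proof of Theorem 2

The Gram matrices dominate the running time. Fix a target block and work on $F_d$. The other events below have overwhelming probability.

**The clusters.** Since $m\ge3$, all errors in (2) are at most $\eta\log d=o(h)$. The map $W_k\Phi_k$ is Lipschitz, so each mode has $O(h^{-s})=O(d^{1/(4m)})$ clusters. By Theorem 1(i)–(ii) and Lemma 2, $|W_kg|\ge c$ on $\Sigma_k$. Hence slices in one cluster differ by at most $Ch$ in the supremum norm.

**Averaging preserves the signal.** Let $g$ be a linear combination of mode-$l$ fibers, and put $\mathbf g=(g(a_i^{(l)}))_{i\in I_l}$. Theorem 1(iii) gives
$$|(I-\Pi_l)\mathbf g|\le Ch\,|I_l|^{1/2}\|g\|_{C^\nu}.$$
Apply Lemma 6 with $t=d^{-\gamma}$. Choose $\gamma>0$ with $\gamma(\nu+s/2)<1/(4ms)$, and choose $\nu'$ with $t^{\nu'-\nu}\le d^{-3m}$. For large $d$, and simultaneously for all such $g$,
$$|(I-\Pi_l)\mathbf g|\le\tfrac12|\mathbf g|+d^{-2m}\|g\|_{C^{\nu'}},\qquad\text{so}\qquad|\mathbf g|\le2|\Pi_l\mathbf g|+2d^{-2m}\|g\|_{C^{\nu'}}. \tag{4}$$

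Suppose that orthogonal projections are applied to $\Theta_I$ in modes other than $l$. Every mode-$l$ fiber of the result has the form $\mathbf g$, with $\|g\|_{C^{\nu'}}\le Cd^{(m-1)/2}$. Put $P_k=\hat U_k\hat U_k^T$, and apply (4) in each mode $l\ne k$ in turn. This gives
$$\|\Theta_I\times_k(I-P_k)\|_F\le2^{m-1}\|(I-P_k)B_k\|_F+o(1),\qquad B_k=\mathrm{Unfold}_k(\Theta_I\times_{l\ne k}\Pi_l). \tag{5}$$

**Averaging removes the noise.** Given the latent vectors, the $\Pi_l$ are independent of $\mathcal E_I$. The projection $\bigotimes_{l\ne k}\Pi_l$ has rank $O(d^{1/4})$. A net argument shows that $Z_k=\mathrm{Unfold}_k(\mathcal E_I\times_{l\ne k}\Pi_l)$ satisfies $\|Z_k\|\le C\sigma\sqrt d$.

Each unfolding of $\Theta$ is entrywise within $Ce^{-cr^{1/s}}$ of a matrix of rank $r$ (Lee and Wang, 2023, Theorem 1). Thus $B_k=B+B'$ with $\operatorname{rank}B\le r$ and $\|B'\|_F=o(1)$. Since $P_k$ is the leading rank-$r$ projection of $B+B'+Z_k$, we have $\|(I-P_k)B\|\le2\|B'+Z_k\|$. The right side of (5) is therefore $O(\sigma\sqrt{rd})$.

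Finally, $\|\mathcal E_I\times_1P_1\cdots\times_mP_m\|_F^2\le C\sigma^2(r^m+rd)$ uniformly over rank-$r$ projections (Han, Willett and Zhang, 2022, Lemma E.5). Each block thus has squared error $O(\sigma^2rd)$. Summing over the $R^m$ blocks proves the theorem. ∎

### 6.4 Proof of Theorem 3

By Lemma 1, we may assume that the laws are determining. Fix a target block. Condition on its pilot block and pilot latent vectors, with an outcome in $F_d$. Since predictions are clipped, the complements of these events contribute $O(\log^2d)$ to the total risk. We omit the mode index when only one mode is involved.

**Step 1: local measurements.** Fix a finite partition of $\mathbb R^{2s+1}$ into boxes $\Omega$, possibly unbounded. For each box, fix $s$ further functions in $\mathcal V$. These choices do not depend on $d$, and we specify them in Step 5. Let $\Psi_\Omega:L^2(\mu_{-k})\to\mathbb R^p$ list the inner products with $\psi_1,\dots,\psi_{2s+1}$ and with the further functions.

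Let $A_\Omega$ have rows $(W\psi)^T$, rounded to $q^{-1}\mathbb Z$, as $\psi$ ranges over these $p$ functions. All the $A_\Omega$ share their first $2s+1$ rows, which form a matrix $A_0$. The rounding error has norm $O(q^{-1/2})$. By Lemma 2,
$$A_\Omega W\to\Psi_\Omega\ \text{ uniformly on compact subsets of }\mathcal V,\qquad A_\Omega A_\Omega^T\to\Psi_\Omega\Psi_\Omega^*. \tag{6}$$
Put $u_\Omega=A_\Omega W\Phi$. Its derivatives of each order are bounded uniformly in $d$. By Theorem 1(i)–(ii), for large $d$ and all $x,x'$,
$$\|\Phi(x)-\Phi(x')\|_\infty\le2L\,|u_\Omega(x)-u_\Omega(x')|. \tag{7}$$

**Step 2: a small family of good specialists.** Cut $X_k$ into $K=O(d^{\delta s})$ cubes of side at most $d^{-\delta}$. Write them as affine images $\chi_j([0,1]^s)$. By Taylor's theorem and rounding, each $u_\Omega\circ\chi_j$ is within $Cd^{-m}$ of a map $U_{\Omega,j}$ with admissible coordinates. Likewise, each $f\circ(\chi_{j_1},\dots,\chi_{j_m})$ is within $Cd^{-m}$ of an admissible polynomial.

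Apply Lemma 4 to the maps $U_{\Omega,j}$ and the box $\Omega\times\mathbb R^s$. For each resulting cell $S$, with nearest image $U_{\Omega,j}([0,1]^s)$, take the chart $(A_\Omega,S,U_{\Omega,j})$. This gives $O(K^{4p})=O(d^{1/(2m)})$ charts in each mode, and exactly one of them applies to each index.

Consider an index with latent vector $a$, embedding $z=W\Phi(a)+e$ and chart position $t$. Put $\tilde a=\chi_j(t)$. For the box $\Omega$ containing $A_0z$,
$$|A_\Omega z-u_\Omega(\tilde a)|\le\min_{x\in X_k}|A_\Omega z-u_\Omega(x)|+Cd^{-m}. \tag{8}$$

Products of these charts give $O(\sqrt d)$ specialists whose domains partition the block. They predict $f(\tilde a_1,\dots,\tilde a_m)+O(d^{-m})$, where subscripts now denote modes. Apply Lemma 3 conditionally on everything except the target noise. Its remainder, summed over blocks, is $\tilde O(\sigma^2\sqrt d)=o(\sigma^2d)$. Since $d^m\eta^2=\sigma^2d$ and $d^{-m}=o(\eta)$, it remains to bound $\eta^{-2}\mathbb E\,\Xi^2$ for one entry, where
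$$\Xi=f(\tilde a_1,\dots,\tilde a_m)-f(a_1,\dots,a_m).$$
The pairs $(a_k,e_k)$ are independent across modes.

**Step 3: arbitrary latent laws.** Put $\Delta_k=\Phi_k(\tilde a_k)-\Phi_k(a_k)$. Taking $x=a$ in (8) and using (7) gives
$$\|\Delta_k\|_\infty\le C\big(\max_\Omega|A_\Omega e_k|+d^{-m}\big),\qquad\text{so}\qquad\mathbb E\|\Delta_k\|_\infty^4\le C\eta^4. \tag{9}$$
By telescoping,
$$\Xi=\sum_k\Delta_k(\tilde a_1,\dots,\tilde a_{k-1},a_{k+1},\dots,a_m). \tag{10}$$
Hence $\mathbb E\,\Xi^2=O(\eta^2)$, which proves the first assertion.

**Step 4: linearization.** Now assume that the laws have densities. Choose the boxes so that $\Psi\Phi(a)$ almost surely lies in the interior of a box, denoted $\Omega(a)$.

For each fixed $g\in\Sigma_k$, the difference $|g(y)-g(y')|$ is at most a constant times $\sum_{l\ne k}\|\Phi_l(y_l)-\Phi_l(y_l')\|_\infty$. By Theorem 1(i), for every $\varepsilon>0$ all $g\in\Sigma_k$ therefore satisfy
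$$|g(y)-g(y')|\le\varepsilon+C_\varepsilon\sum_{l\ne k}\|\Phi_l(y_l)-\Phi_l(y'_l)\|_\infty .$$
Together with (9) and (10), this yields
$$\mathbb E\Big(\Xi-\sum_k\Delta_k(a_{-k})\Big)^2=o(\eta^2). \tag{11}$$

Fix a mode and a point $a$ of the set $X^\circ$ in Lemma 5 for which $\Omega=\Omega(a)$ is defined. Put $T=T_k(a)$. Theorem 1(ii) passes to tangent vectors, so $\Psi_\Omega|_T$ has a least-squares left inverse $H_a:\mathbb R^p\to T$ with $\|H_av\|_\infty\le L|v|$.

Given $a$, the point $A_0z$ lies in $\Omega$ with probability tending to one. By Lemma 5 and (9), we then have $\Delta=g+O_P(\eta^2)$ in the supremum norm, for some $g\in T$. Conversely, every $g'\in T$ of size $O(\eta)$ is within $O(\eta^2)$ of some $\Phi(x)-\Phi(a)$. By (6) and (8),
$$|A_\Omega e-\Psi_\Omega g|\le\min_{g'\in T}|A_\Omega e-\Psi_\Omega g'|+o_P(\eta).$$
Both sides are $O_P(\eta)$. Squaring and using Pythagoras' theorem gives $g=H_aA_\Omega e+o_P(\eta)$. The fourth moment bounds allow integration over $a$ and $e$, so
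$$\mathbb E\|\Delta-H_aA_{\Omega(a)}e\|_\infty^2=o(\eta^2).$$

Substitute this into (11). Given $a_1,\dots,a_m$, the resulting $m$ terms are independent and centered. Moreover, $a_{-k}$ is independent of $(a_k,e_k)$, and $\operatorname{Cov}(e_k\mid a_k)\preceq(1+o(1))\eta^2I$. Using (6), we obtain
$$\limsup_{d\to\infty}\eta^{-2}\,\mathbb E\,\Xi^2\le\sum_k\int\|H_a\Psi_{\Omega(a)}\|_F^2\,d\mu_k(a). \tag{12}$$

**Step 5: the constant.** Fix $\Gamma>0$. For each box that meets $\Psi\Phi(X^\circ)$, choose $a_\Omega\in X^\circ$ with $\Psi\Phi(a_\Omega)\in\Omega$. As further functions, take $\Gamma$ times an orthonormal basis of $T_k(a_\Omega)$, padded with zeros. Use zeros for the other boxes.

Let the diameters of the boxes meeting $\Psi\Phi(X)$ tend to zero along a sequence of partitions. By Theorem 1(ii) and Lemma 5, $T_k(a_{\Omega(a)})\to T_k(a)$ for almost every $a$. Let $P$ be the orthogonal projection onto $T_k(a)$. Then
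$$H_a\Psi_{\Omega(a)}\to(\Gamma^2+P\Psi^*\Psi P)^{-1}P(\Gamma^2+\Psi^*\Psi).$$
The limit has rank $\kappa_k$ and norm at most $1+\|\Psi\|^2/\Gamma^2$. The integrands in (12) are bounded by $sL^2(\|\Psi\|+\Gamma)^2$. By dominated convergence, followed by $\Gamma\to\infty$, the right side of (12) can be made smaller than any number above $\kappa$. The estimator does not depend on these choices, so the second assertion follows. ∎

### 6.5 Proof of Theorem 4

Cut $X$ into finitely many cubes of side at most $\varepsilon$, and label each index by the cube containing its latent vector. Let $\Pi_k$ average over mode-$k$ indices with equal labels. The projections
$$P_k=\Pi_1\otimes\cdots\otimes(I-\Pi_k)\otimes\cdots\otimes\Pi_m$$
are mutually orthogonal. Hence $\|\hat\Theta-\Theta\|_F^2\ge\sum_k\|P_k(\hat\Theta-\Theta)\|_F^2$.

Fix $k$. Condition on all labels and on the latent vectors of the other modes. Let $\theta(x)\in\mathbb R^{d^{m-1}}$ be the values of $\Phi_k(x)$ at those vectors, and put $\Pi=\bigotimes_{l\ne k}\Pi_l$. Let $v_i$ be the Bayes risk for estimating $\Pi\theta(a_i^{(k)})$ from the $i$th observed slice.

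The slices are conditionally independent, so the posterior covariance is block diagonal. Also $v_i\le\sigma^2\operatorname{rank}\Pi$, and $\operatorname{tr}\Pi_k$ is at most the number of labels. The conditional risk in the range of $P_k$ is therefore at least
$$\sum_i\big(1-\Pi_k(i,i)\big)v_i\ge\sum_iv_i-C_\varepsilon\sigma^2. \tag{13}$$

Let $\mathcal I(x)=\int\nabla_xf\,\nabla_xf^T\,d\mu_{-k}$. Its rank is $\dim T_k(x)$, because $\mu_{-k}$ is determining. Its minors are quasi-analytic, so this rank is $\kappa_k$ almost everywhere. With probability tending to one, uniformly for $x$ near $X$,
$$d^{1-m}\nabla\theta^T\nabla\theta=\mathcal I+o(1),\qquad d^{1-m}\|(I-\Pi)\nabla\theta\|^2\le C\varepsilon^2. \tag{14}$$

Let $\pi$ be the density of $a=a_i^{(k)}$ given its label. Let $\zeta$ be independent, with a smooth compactly supported density $\pi_0$ of Fisher information $c_0I$. Fix $\Gamma$, and reveal $a'=a-\Gamma\eta\zeta$, which can only reduce $v_i$.

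The density $\pi(a'+\Gamma\eta\zeta)\pi_0(\zeta)$ of $(a',\zeta)$ converges in $L^1$ to $\pi(a')\pi_0(\zeta)$. Given $a'$, the target ranges over a set of diameter $O(\Gamma\sigma)$. Replacing the joint density by its limit thus changes the Bayes risk by $o(\sigma^2)$.

Apply the multivariate van Trees inequality (Gill and Levit, 1995) to $\zeta$, given $a'$. It bounds the risk below by $\operatorname{tr}[\bar D(\bar J+c_0I)^{-1}\bar D^T]$. Here $\bar D$ is the mean Jacobian of the target, and $\bar J$ is the mean Fisher information of the data. By (14),
$$\bar J=\Gamma^2\mathcal I(a')+o(1),\qquad\bar D^T\bar D\succeq\Gamma^2\sigma^2\big\{\mathcal I(a')-(C\varepsilon^2+o(1))I\big\}.$$
Consequently,
$$v_i/\sigma^2\ge\int\operatorname{tr}\big[\mathcal I(x)(\mathcal I(x)+c_0\Gamma^{-2}I)^{-1}\big]\pi(x)\,dx-C\varepsilon^2\Gamma^2-o(1).$$
Averaging over labels replaces $\pi$ by $\mu_k$. Use (13), and let $d\to\infty$, then $\varepsilon\to0$, then $\Gamma\to\infty$. The integral tends to $\kappa_k$. ∎

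### 6.6 Proof of Theorem 5

**The two models.** Let $(\beta_n)$ be an explicit sequence taking each of the values $1/2,1/3,\dots$ infinitely often. Let $d_1<d_2<\cdots$ be members of $\{2^{4^j}:j\ge1\}$. Both functions have the form
$$f(x_1,\dots,x_m)=\sum_{n\ge1}\varepsilon_n\prod_{k=1}^m\varphi_n(x_k),\qquad\varepsilon_n=d_n^{-m/4-\beta_n}.$$
For (b), take $d_n=2^{4^n}$, $\varphi_n(x)=\sqrt2\cos(\pi nx)$ and uniform latent laws. Then $f$ is entire.

For (a), choose disjoint intervals $[c_n-2h_n,c_n+2h_n]\subset[-1,1]$. We need cutoffs on them. If $t_0\ge t_1\ge\cdots>0$ is summable, there is a smooth probability density on $[0,\sum_jt_j]$ whose $j$th derivative is bounded by $2^j/(t_0\cdots t_j)$ (Hörmander, 1990, Theorem 1.3.5). Take $t_j=\min\{t_0,M_{j-1}/(jM_j)\}$. Since (1) fails, $\sum_jt_j\to0$ as $t_0\to0$.

Convolving with an indicator gives a function $\chi_n$ supported in the $n$th interval and equal to one on $[c_n-h_n,c_n+h_n]$, with $|\chi_n^{(j)}|\le C_n2^jj!M_j$. Put
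$$\varphi_n(x)=\chi_n(x)\,(x-c_n)\,h_n^{-1}\log d_n.$$
Then $|\varphi_n^{(j)}|\le C_n'(\log d_n)2^jj!M_j$, where $C_n'$ does not depend on $d_n$. Choose $d_n$ so large that $\varepsilon_n(C_n'\log d_n)^m\le2^{-n}$. Log-convexity gives $\prod_kM_{\alpha_k}\le M_{|\alpha|}$, so $f\in\mathcal C$.

To draw a latent variable, choose level $n$ with probability $2^{-n}$ and return $c_n+h_n\gamma/\log d_n$. Here $\gamma$ is standard Gaussian conditioned on $|\gamma|\le\log d_n$. This law has a density. At the returned point, $\varphi_n=\gamma$ and all other $\varphi_j$ vanish.

**Randomizing one component.** Suppose that an estimator of the stated kind does not fail. Then there are $\epsilon,c>0$ such that, for all large $d$, its squared error is below $d^{m/2-\epsilon}$ with probability at least $1/2+c$. Fix a value $\beta<\epsilon/2$ of the sequence, and restrict to $d=d_n$ with $\beta_n=\beta$.

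Let $\Theta_<$ be the contribution of the terms below $n$, and put $v_k=(\varphi_n(a_i^{(k)}))_{i\le d}$. Since $d_{j+1}\ge d_j^4$, the terms above $n$ have total Frobenius norm $o(1)$. Removing them changes the law of the data by $o(1)$ in total variation.

In case (a), let $H_k\subset\mathbb R^d$ be the coordinate subspace of the indices at level $n$. In case (b), let it be the orthogonal complement of the vectors $(\varphi_j(a_i^{(k)}))_i$, $j<n$. Let $O_k$ be independent Haar orthogonal maps of $H_k$, acting as the identity on $H_k^\perp$. They fix $\Theta_<$. Put
$$\Theta'=\Theta_<+\varepsilon_n\,O_1v_1\otimes\cdots\otimes O_mv_m.$$
On input $\Theta'+\mathcal E$, the estimator satisfies
$$\|\hat\Theta-\Theta'\|_F\le d^{m/4-\epsilon/2}+o(1)\quad\text{with probability at least }1/2+c-o(1). \tag{15}$$
In case (b), this follows from equivariance and the rotation invariance of the noise. In case (a), it holds because, given the levels and $\Theta_<$, the $v_k$ are within $o(1)$ in total variation of independent standard Gaussian vectors in the $H_k$.

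Let $\ell=\lfloor\sqrt d/\log d\rfloor$ and $N=\ell^2$. Write $v_k/|v_k|=b_k+b_k'$ with $b_k\perp H_k$ and $b_k'\in H_k$. With probability tending to one,
$$\dim H_k\ge N,\qquad|v_k|^2=d^{1+o(1)},\qquad\ell\,|b_k|^2=o(1). \tag{16}$$
In case (a), $b_k=0$ and $2^{-n}\ge(\log_2d)^{-1/2}$. In case (b), $n=O(\log\log d)$, and the empirical Gram matrix of $\varphi_1,\dots,\varphi_n$ is entrywise within $d^{-1/2}\log d$ of the identity.

**The test.** Let $\mathcal T$ be an instance of Proposition 1, with dimension $N$ and exponent $\beta/2$. Reject at once if an entry exceeds $\log N$. This handles $\vartheta\ge2\log N$. Otherwise we may assume that $\vartheta$ lies on a grid of mesh $N^{-m}$ in $[N^{-\beta/2},2\log N]$, at a cost of $o(1)$ in total variation.

Using fresh standard Gaussian noise $\mathcal E'$, form the independent tensors $\mathcal T_\pm=(\mathcal T\pm\mathcal E')/\sqrt2$. Enumerate all guesses of $\vartheta$, of one element $j_k\in J_k$ for each mode, and of the list $d_1,\dots,d_{n-1}$. There are $O(\log d)$ possible lists, so the number of guesses is polynomial.

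For each guess, sample $\Theta_<$, $H_k$ and $v_k$. In case (a) this requires only the levels and the variables $\gamma$. Draw independent Haar isometries $Q_k:\mathbb R^N\to H_k$. With $\mathbf e_j$ denoting a coordinate vector, put
$$L_k=\tfrac12\big(|b_k'|Q_k+\sqrt\ell\,b_k\mathbf e_{j_k}^T\big),\qquad\omega=\frac{2^{m+1/2}\varepsilon_n\prod_k|v_k|}{\vartheta\,\ell^{m/2}}.$$
For a correct guess, (16) gives $\|L_k\|\le1$ and $\omega\le d^{-\beta/2+o(1)}\le1$. Skip any guess for which $\dim H_k<N$, $\|L_k\|>1$ or $\omega>1$. Form
$$\mathcal Y=\Theta_<+\omega\,\mathcal T_+\times_1L_1\cdots\times_mL_m+\mathcal E'',$$
where $\mathcal E''$ is an independent centered Gaussian tensor with covariance $I-\omega^2\bigotimes_kL_kL_k^T$. Compute
$$\mathcal Z=(\hat\Theta(\mathcal Y)-\Theta_<)\times_1Q_1^T\cdots\times_mQ_m^T.$$
Reject if $\langle\mathcal Z,\mathcal T_-\rangle>\|\mathcal Z\|_F\log N$ for some guess.

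**The error probabilities.** Under the null, $\mathcal T_-$ is standard Gaussian and independent of every $\mathcal Z$. A union bound shows that the type I error is $o(1)$.

Under the alternative, put $\xi_k=\mathbf 1_{J_k}/\sqrt\ell$ and take a correct guess. Then $2L_k\xi_k=b_k+|b_k'|Q_k\xi_k$, which has the law of $O_kv_k/|v_k|$. So $\mathcal Y$ is distributed as $\Theta'+\mathcal E$.

On the events (15) and (16), $\mathcal Z$ equals $d^{m/4-\beta+o(1)}\xi_1\otimes\cdots\otimes\xi_m$ plus an error of norm $O(d^{m/4-\epsilon/2})$. Since $\beta<\epsilon/2$, the tensor $\mathcal Z/\|\mathcal Z\|_F$ is within $o(1)$ of $\xi_1\otimes\cdots\otimes\xi_m$. Its inner product with $\mathcal T_-$ is conditionally Gaussian, with variance one and mean at least $N^{m/4-\beta/2}/2$.

The sum of the errors is thus at most $1/2-c+o(1)$ along an infinite sequence of $N$. This contradicts Proposition 1. ∎

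## 7 Discussion

For a fixed population, infinite rank alone does not create a statistical-computational gap. The hard model of Theorem 5(a) hides new latent information at ever smaller amplitudes, and quasi-analyticity rules this out. Three limitations remain.

**Pointwise and uniform guarantees.** The dimension at which our bounds take effect depends on the model. Under the HPC conjecture this is unavoidable, by the worst-case lower bound of Lee and Wang (2023). Effective bounds on the constants in Theorem 1 for particular links would be a first step toward finite-sample statements.

**Running time.** CSE uses only Gram matrices, clustering and singular value decompositions. The exponent of LCA depends only on $m$ and $s$, but it is far too large for practical use. We do not know whether the oracle constant can be attained at the cost of CSE.

**Sparse observations.** Our noise assumption covers dense binary tensors. For sparse hypergraphs and tensor completion, the variance is much smaller than the squared sub-Gaussian parameter. Sharp results there would require variance-sensitive forms of Lemmas 2 and 3.

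## Appendix: Technical lemmas

**Lemma 3 (Aggregation; after Freund et al., 1997).** Let $Y_t=\theta_t+\xi_t$, with $|\theta_t|\le B$ and independent centered $\sigma$-sub-Gaussian noise. Run Algorithm 3 with $n$ fixed specialists, predictions in $[-B,B]$, and $\lambda^{-1}=4\sigma^2+32B^2$. Suppose that $J$ specialists have domains partitioning the entries, and that together they predict $\theta_t^*$. Then
$$\mathbb E\sum_t(\hat\theta_t-\theta_t)^2\le\sum_t(\theta_t^*-\theta_t)^2+J\lambda^{-1}\log n.$$

*Proof.* Condition on the past. For an active specialist predicting $\theta'$, put $v=\theta'-\hat\theta_t$ and $x=2\lambda(\theta_t-\hat\theta_t)v$. Then $|x|\le1/4$ and $x^2\le\lambda v^2/2$. The mean of its weight multiplier is at most
$$\exp(x-\lambda v^2+2\lambda^2\sigma^2v^2)\le e^{x-x^2}\le1+x.$$
The weighted mean of $x$ over the active specialists is zero. Hence the total weight is a supermartingale, and every final weight $w$ satisfies $\mathbb E\log w\le\log n$.

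Since $\hat\theta_t$ is determined by the past,
$$\mathbb E\log w=\lambda\,\mathbb E\sum_t\big[(\hat\theta_t-\theta_t)^2-(\theta_t'-\theta_t)^2\big],$$
where the sum runs over the specialist's domain. Add these inequalities for the $J$ specialists. ∎

**Lemma 4 (Nearest-patch cells).** There are $b,C$, depending only on $s$ and $D$, with the following property. Let $U_1,\dots,U_K:[0,1]^s\to\mathbb R^p$ be polynomial maps of degree at most $D$ with rational coefficients. Every box in $\mathbb R^p$ has a partition into at most $CK^{4p}$ sets of complexity $b$, on each of which one fixed image $U_j([0,1]^s)$ is nearest among the $K$ images.

*Proof.* By quantifier elimination, the set of points at least as close to image $i$ as to image $j$ is described by boundedly many rational polynomials of bounded degree. This gives $n=O(K^2)$ polynomials in total. Chazelle et al. (1991) partition $\mathbb R^p$ into $O(n^{2p})$ cells of bounded complexity on which all these polynomials have constant sign. Intersect the cells with the box. ∎

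**Lemma 5 (Regular points).** Let $\mathcal C$ be quasi-analytic and let the laws have densities. There is an open set $X^\circ\subset X$, with null complement, such that every $a\in X^\circ$ has the following properties.

1. The space $T_k(a)$ has dimension $\kappa_k$.
2. Every slice $\Phi_k(x)$ sufficiently close to $\Phi_k(a)$ equals $\Phi_k(a+v)$ for some $v$ with $|v|\le C_a\|\Phi_k(x)-\Phi_k(a)\|_\infty$.
3. If $a'\in X^\circ$ and $\Phi_k(a')\to\Phi_k(a)$, then $T_k(a')\to T_k(a)$.

*Proof.* The map $u=\Psi\Phi_k$ is of class $\mathcal C$. By Theorem 1(ii), its rank at $x$ is $\dim T_k(x)$. By quasi-analyticity of the minors, this rank is $\kappa_k$ on an open set of full measure.

Restrictions of functions of class $\mathcal C$ to cubes generate an o-minimal structure (Rolin, Speissegger and Wilkie, 2003). Thus $u(X)$ is a definable set of dimension $\kappa_k$. Outside a closed definable set $Z$ of smaller dimension, it is locally a $C^1$ manifold of dimension $\kappa_k$ (van den Dries, 1998). The definable set $u^{-1}(Z)$ has empty interior, because every nonempty open set has an image of dimension $\kappa_k$. It is therefore null.

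Let $X^\circ$ consist of the interior points of rank $\kappa_k$ outside $u^{-1}(Z)$. At $a\in X^\circ$, the map $u$ is a submersion onto a neighbourhood of $u(a)$ in $u(X)$. Hence every nearby $u(x)$ equals $u(a+v)$ with $|v|\le C_a|u(x)-u(a)|$. Theorem 1(ii) gives property 2.

Property 2 identifies $T_k(a)$ with the tangent cone of $\Phi_k(X)$ at $\Phi_k(a)$. So for $a'\in X^\circ$ with $\Phi_k(a')=\Phi_k(a+v)$ and $v$ small, we have $T_k(a')=T_k(a+v)$. The rank is constant near $a$, which gives property 3. ∎

**Lemma 6 (Sampling inequality; compare Narcowich et al., 2005).** Let $a_1,\dots,a_n$, $n\le d$, be i.i.d. with a density bounded below by a positive constant on $X$. Let $0<t<1$ with $nt^s\ge d^{1/4}$, and fix integers $\nu<\nu'$. With overwhelming probability, every $g\in C^{\nu'}(X)$ satisfies
$$\|g\|_{C^\nu}\le Ct^{-\nu}\big\{(nt^s)^{-1/2}|\mathbf g|+t^{\nu'}\|g\|_{C^{\nu'}}\big\},\qquad\mathbf g=(g(a_i))_{i\le n}.$$

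*Proof.* Cut $X$ into cubes of side comparable to $t$, and cut each into a fixed number of equal subcubes. By Markov's inequality for polynomials, this number can be chosen to have the following property. For any choice of one point in each subcube, the supremum over the cube of a polynomial of degree below $\nu'$ is at most twice its largest absolute value at those points.

By Chernoff's bound, each subcube contains at least $cnt^s$ sample points. It therefore contains one with $|g(a_i)|\le(cnt^s)^{-1/2}|\mathbf g|$. On each cube, $g$ differs from its Taylor polynomial by at most $Ct^{\nu'-j}\|g\|_{C^{\nu'}}$ in derivatives of order $j$. The supremum of this polynomial is thus bounded by a constant times the expression in braces. Markov's inequality bounds its derivatives of order at most $\nu$, at the cost of a factor $Ct^{-\nu}$. ∎
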